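# A Single-Exponential Algorithm for Restricted Shortest Path in Graphs with Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Restricted Shortest Path (RSP) asks for a cheapest $s$-$t$ path that obeys a delay bound. An acyclic graph on $n$ nodes has at most $2^n$ candidate paths, but a graph with cycles can have $n^{\Theta(n)}$. We solve RSP exactly in $2^{O(n)}$ time, up to a factor polynomial in the input length, on every directed graph with positive weights and no parallel edges. More generally, with $k\ge2$ weights per edge such a graph has only $O(k\lg k)^n$ Pareto-optimal paths, and RSP with $k-1$ constraints can be solved within this bound. The count is tight up to the factor $\lg k$ in the base, and time $k^{\Omega(n)}$ is necessary under the Exponential Time Hypothesis. The main step removes the cycles. For fixed $k$ and $\varepsilon>0$, all Pareto-optimal paths are covered by $n2^{\varepsilon n}$ acyclic graphs, each with a constant number of copies of every node.

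**Key words:** Exact algorithm, restricted shortest path, Pareto-optimal path.

## 1 Introduction

Let $G$ be a directed graph on $n$ nodes without parallel edges. It may contain both $uv$ and $vu$. Every edge has $k\ge2$ positive integer weights $w_1,\dots,w_k$, which we call *criteria*. Paths are simple, and $w_i(P)$ is the sum of $w_i$ over the edges of $P$. In $k$-RSP we minimize $w_1(P)$ over the $s$-$t$ paths that obey given upper bounds on $w_2,\dots,w_k$. The case $k=2$, with a cost and a delay, is the classical Restricted Shortest Path problem (RSP). A path is *efficient*, or Pareto-optimal, if no path with the same ends is at most as heavy in every criterion and lighter in one. Every feasible instance has an efficient optimal solution.

The problem models routing under several quality requirements at once, and it is NP-hard. Ergun, Sinha and Zhang [5] gave an approximation scheme for acyclic graphs that runs in $O(mn/\varepsilon)$ time, where $m$ is the number of edges. They found cycles to be the obstacle to extending it. Much of that obstacle has since been removed for approximation [2, 3, 9]. For exact solutions the gap has remained wide. In an acyclic graph a path is determined by its set of nodes, so $2^n$ trials suffice. With cycles the order of the nodes must be found as well. Even for $k=2$, we know of no earlier bound of the form $n^{o(n)}$ for weights of arbitrary size, either on the running time or on the number of efficient paths.

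This note determines the price of cycles. We write $O^*$ to hide factors polynomial in the input length, and we prove the following.

- $G$ has $O(k\lg k)^n$ efficient paths, and $k$-RSP can be solved in polynomial space within this bound, up to a polynomial factor (Theorem 5). In particular RSP takes $O^*(2^{O(n)})$ time.
- Some graphs have $\Omega(k)^{n-1}$ efficient paths with distinct weight vectors (Theorem 6).
- Under the Exponential Time Hypothesis (ETH), $k$-RSP needs time $k^{\Omega(n)}$ (Theorem 7). Acyclic instances take $O^*(2^n)$ time for every $k$, so under ETH cycles multiply the exponent by $\Theta(\lg k)$.
- RSP has subexponential algorithms in the number of nodes if and only if Knapsack has them in the number of items (Theorem 8).

The constants in the upper bounds are absolute but large, and we have not optimized them. Parallel edges must be excluded, since a chain with $n$ parallel edges per link can have $n^{n-1}$ efficient paths.

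Zero weights cause no difficulty. We replace every weight $w$ by $nw+1$ and every bound $D$ by $nD+n-1$. This preserves feasibility and all strict inequalities between path weights. Our lower bound constructions therefore use zeros freely.

## 2 Acyclic Layouts

We begin with the acyclic graphs that will stand in for $G$. A *layout* of length $h\le n$ is a sequence $\Lambda=(\Lambda_1,\dots,\Lambda_h)$ of sets of nodes. The numbers $1,\dots,h$ are *positions*, and a pair $(x,v)$ with $v\in\Lambda_x$ is a *cell*. The layout *contains* the path $v_1\cdots v_h$ if $v_x\in\Lambda_x$ for all $x$. Its *load* is the largest number of cells that belong to one node.

Joining $(x,u)$ to $(x+1,v)$ whenever $uv$ is an edge turns a layout of load $M$ into an acyclic graph with at most $M$ copies of each node. The *trivial* layout of length $h$ allows every node at every position. It contains all paths on $h$ nodes, but its load is $h$. A layout of load $M$ contains at most $(M+1)^n$ paths, because each node either picks one of its cells or stays off the path. Our aim is therefore to bring the load down to a constant.

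We do so by guessing a few cells of the unknown path. The next lemma bounds the cost of a guess.

**Lemma 1** *Let $0<\rho\le1\le M$. A layout of load at most $M$ has at most $(eM/\rho)^{\rho n}$ sets of at most $\rho n$ cells.*

**Proof:** There are at most $Mn$ cells. Hence the number of such sets, multiplied by $(\rho/M)^{\rho n}$, is at most $(1+\rho/M)^{Mn}\le e^{\rho n}$. □

## 3 Exact Algorithm and Analysis

The algorithm has three steps.

**Step 1.** Start from the trivial layouts of lengths $1,\dots,n$.

**Step 2.** Repeatedly replace each layout by a family of layouts of much smaller load, losing no efficient path, until the load no longer depends on $n$.

**Step 3.** Generate candidate paths from each final layout, and return the best feasible $s$-$t$ path among them.

### 3.1 Earlier Bounds

The classical exact method for RSP is a pseudo-polynomial dynamic program [11]. Its dependence on the weights is essentially optimal under the Strong ETH [1]. Rounding turns it into the approximation schemes of [5, 8, 14]. Ashvinkumar, Bernstein and Karczmarz [3] obtained faster schemes that also relax the delay bound by a factor $1+\varepsilon$, and Ashvinkumar [2] reached near-linear time for fixed $k$ and $\varepsilon$. Making any of these schemes exact takes time exponential in the bit length of the weights.

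Labeling algorithms such as that of Martins [15] run in time polynomial in the input length and the number of efficient paths leaving $s$. Hansen [7] showed that this number can be $2^{\Omega(n)}$ for two criteria. Theorem 5 gives a matching upper bound of $2^{O(n)}$, and so it also bounds the worst case of these algorithms. For two criteria, the number of extreme points of the lower convex hull of the path weights is known to be $n^{\Theta(\lg n)}$ in the worst case [4, 6]. An optimal solution of RSP need not be such a point.

Step 2 borrows its schedule from [5]. There the ratio between two bounds on the optimum is repeatedly raised to a fixed power below one, with a precision adapted to the current ratio, so that the costs of the rounds form a convergent series. We treat the load in the same way. The statement of Theorem 4 is modeled on the sparsification lemma [10]. The idea that a small guessed part of an object confines the rest goes back to Kleitman and Winston [12].

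### 3.2 Ruling out Shortcuts

Fix integers $L\ge1$ and $H\ge2L+1$, and an efficient path $P=v_1\cdots v_h$ with $h\ge H$. We write $P[x,y]$ for its subpath from $v_x$ to $v_y$.

Cut the positions into $\lfloor h/H\rfloor$ consecutive *blocks*. Every block has $H$ positions, except that the last also takes the remainder and so has fewer than $2H$. An edge $v_xv_{x+1}$ belongs to a block if both $x$ and $x+1$ do. Each block has at least $2L$ edges.

In block $j$, for each criterion $i$, we *mark* $2L$ edges of largest $w_i$, breaking ties arbitrarily. The *threshold* $\tau_{ij}$ is the $2L$-th largest value of $w_i$ in the block. An edge $uv$ of $G$ is *$j$-light* if $w_i(uv)\le\tau_{ij}$ for every $i$. All unmarked edges of block $j$ are $j$-light. We write $u\Rightarrow_j v$ if $G$ has a walk from $u$ to $v$ made of at most $L$ edges, all $j$-light. The empty walk is allowed.

Let $x$ be a position of block $j$. We say that

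- $x$ is *left-closed* if no position $y$ before block $j$ has $v_y\Rightarrow_j v_x$;
- $x$ is *right-closed* if no position $y$ after block $j$ has $v_x\Rightarrow_j v_y$.

Deleting the marked edges splits the positions of a block into at most $2kL+1$ intervals, called *runs*. The following lemma is the only place where efficiency is used.

**Lemma 2** *Every run splits into a left part followed by a right part, either of which may be empty, such that all positions of the left part are left-closed and all positions of the right part are right-closed.*

**Proof:** Consider a run of block $j$. If all its positions are left-closed, we are done. Otherwise let $x$ be the first one that is not, and let the right part start at $x$. There is a position $y$ before the block with $v_y\Rightarrow_j v_x$.

Suppose that some $x'\ge x$ in the run is not right-closed. Then $v_{x'}\Rightarrow_j v_{y'}$ for some $y'$ after the block. Joining these two walks by $P[x,x']$ gives a walk from $v_y$ to $v_{y'}$. Its weight in criterion $i$ is at most

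$$2L\,\tau_{ij}+w_i(P[x,x']). \tag{1}$$

The subpath $P[y,y']$ contains $P[x,x']$. It also contains the $2L$ edges of block $j$ marked for criterion $i$, each of weight at least $\tau_{ij}$, and none of these lies in $P[x,x']$. Finally, it contains the edge that enters the block, whose weight is positive. Hence $w_i(P[y,y'])$ exceeds (1), and this holds for every $i$.

Replace $P[y,y']$ by the new walk and remove any cycles. The result is a path with the same ends as $P$ that is lighter in every criterion, a contradiction. □

### 3.3 Reducing the Load

Suppose that we know the thresholds and one out of every $L$ consecutive nodes in each right part. A node in a right part of block $j$ is reached by a short light walk from a known node of block $j$. By Lemma 2, it is not reached in this way from the known nodes of any earlier block. This identifies $j$. Left parts are symmetric, so every node of $G$ is left with at most two possible blocks. Figure 1 gives the procedure.

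```
REFINE(Λ, L)
COMMENT: outputs layouts of load at most 4L²

1  if the length of Λ is less than L², output Λ and exit
2  cut the positions into blocks, with H = L²
3  for all sets R, A⁺, A⁻, each of at most 4kn/L cells of Λ
4     for each block j
5        collect the pairs (x,u), (x+1,v) of cells of R in block j
            for which uv is an edge
6        if there are fewer than 2L pairs, go to the next triple
7        for all i, set τ_ij = the 2L-th largest w_i(uv) among them
8     for each node u
9        set f(u) = first block j with a cell (x,v) of A⁺ and v ⇒_j u
10       set g(u) = last block j with a cell (x,v) of A⁻ and u ⇒_j v
11    output the layout that allows each u exactly at the positions
         of blocks f(u) and g(u), omitting either one if undefined
```

Figure 1: One round of Step 2.

**Lemma 3** *Let $\Lambda$ have load at most $M$, where $M\ge1$, and let $L\ge4k$ be an integer. Then REFINE$(\Lambda,L)$ tries at most $(ML)^{12kn/L}$ triples, each in polynomial time. Every output has load at most $4L^2$. Every efficient path contained in $\Lambda$ is contained in some output.*

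**Proof:** The case of Line 1 is immediate, since the load of a layout is at most its length. Otherwise, Lemma 1 with $\rho=4k/L$ bounds the number of triples by

$$\left(\frac{eML}{4k}\right)^{12kn/L}\le(ML)^{12kn/L}.$$

The relations $\Rightarrow_j$ are computed by breadth-first search. An output allows each node in at most two blocks, each with fewer than $2L^2$ positions. This gives the bound on the load.

Let $P$ be an efficient path contained in $\Lambda$. We apply Section 3.2 with $H=L^2$, and choose three sets of cells of the form $(x,v_x)$.

- $R$ consists of the ends of the marked edges.
- $A^+$ consists of the first position of each right part and every $L$-th position after it in that part.
- $A^-$ consists of the last position of each left part and every $L$-th position before it in that part.

In one block, $R$ has at most $4kL$ cells, and each of $A^+$ and $A^-$ has at most $(2kL+1)+2L\le4kL$. There are at most $n/L^2$ blocks, so this triple is tried. The pairs collected in Line 5 are edges of $P$ in block $j$, and they include all the marked ones. Hence Line 7 computes the true thresholds.

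Let $x$ lie in a right part of block $j$. Some cell of $A^+$ in that part is fewer than $L$ steps before $x$, or at $x$, and the edges in between are unmarked. Thus $f(v_x)$ is defined and is at most $j$. If $f(v_x)<j$, then a position of $A^+$ in block $f(v_x)$ is not right-closed, contrary to Lemma 2. Therefore $f(v_x)=j$. By symmetry, $g(v_x)=j$ when $x$ lies in a left part of block $j$. The output for this triple contains $P$. □

The new load depends only on $L$, while the old load enters the exponent of the cost only through its logarithm. We can therefore use a large $L$ while the load is large, and decrease $L$ from round to round. For $0<\varepsilon\le1$, let $L_0$ be the least integer that is at least $4k$ and satisfies

$$144\,k\,\frac{\lg L_0}{L_0}\le\varepsilon. \tag{2}$$

Then $L_0=O((k/\varepsilon)\lg(k/\varepsilon))$. Steps 1 and 2 are shown in Figure 2.

```
COVER(ε)
COMMENT: outputs layouts that together contain all efficient paths

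1  set L₀ by (2), and L_{p+1} = (L_p)² for p ≥ 0
2  let q ≥ 0 be least with 4(L_q)² ≥ n
3  start with the trivial layouts of lengths 1, ..., n
4  for p = q−1 down to 0
5     replace each layout Λ by the outputs of REFINE(Λ, L_p)
```

Figure 2: Removing the cycles.

**Theorem 4** *For $0<\varepsilon\le1$, COVER$(\varepsilon)$ outputs at most $n2^{\varepsilon n}$ layouts, each of load $O((k/\varepsilon)^2\lg^2(k/\varepsilon))$. Every efficient path of $G$ is contained in one of them. They can be generated one at a time in $O^*(2^{\varepsilon n})$ total time and polynomial space.*

**Proof:** The trivial layouts contain all paths and have load at most $4L_q^2$. By Lemma 3 and induction, round $p$ loses no efficient path and ends with load at most $4L_p^2$. It starts with load at most $M=4L_{p+1}^2=4L_p^4$, and $ML_p\le L_p^6$. So the round multiplies the number of layouts by at most $2^{72kn(\lg L_p)/L_p}$. We have

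$$\frac{\lg L_{p+1}}{L_{p+1}}=\frac{2}{L_p}\cdot\frac{\lg L_p}{L_p}\le\frac12\cdot\frac{\lg L_p}{L_p}.$$

The exponents of all rounds therefore add up to at most $144kn(\lg L_0)/L_0$, which is at most $\varepsilon n$ by (2). The same product bounds the work up to a polynomial factor. Running the calls in depth-first order needs only polynomial space. □

### 3.4 Recovering the Path

Theorem 4 and the bound $(M+1)^n$ from Section 2 already give $k^{O(n)}$ candidates. A second use of Lemma 2, now with single edges, brings the base down to $O(k\lg k)$.

**Theorem 5** *There is an absolute constant $C$ with the following property. A directed graph on $n$ nodes with no parallel edges and $k\ge2$ positive criteria has at most $(Ck\lg k)^n$ efficient paths. On such a graph $k$-RSP can be solved deterministically in $O^*((Ck\lg k)^n)$ time and polynomial space.*

**Proof:** Let $H=9k\lceil\lg k\rceil$. The sequences of fewer than $H$ distinct nodes number at most $\sum_{h<H}\binom nh h!\le2^nH^n$. We list them all.

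For longer paths we run COVER$(1)$. It gives at most $n2^n$ layouts of load at most $M=O(k^2\lg^2k)$. Let $P$ be an efficient path with at least $H$ nodes, contained in one such layout $\Lambda$. We apply Section 3.2 with this $H$ and with $L=1$, and describe $P$ by four items.

(a) For each node of $G$, whether it lies in a left part, in a right part, or off $P$. There are at most $3^n$ choices.

(b) For each position, whether a part begins there, and whether its part is left or right. There are at most $4^n$ choices.

(c) The set $R$ of cells of $P$ that are ends of marked edges, first in a right part, or last in a left part. A block has at most $4k+2(2k+1)\le9k$ of them, so $|R|\le n/\lceil\lg k\rceil$. By Lemma 1 there are at most $(eM\lceil\lg k\rceil)^{n/\lceil\lg k\rceil}=2^{O(n)}$ choices.

(d) For each position, an index in $\{1,\dots,2H\}$, explained below. There are at most $(2H)^n$ choices.

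As in Lemma 3, the set $R$ determines the thresholds. We recover the nodes of the right parts in increasing order of position. The first node of each part is given by $R$. Suppose that $x$ and $x+1$ lie in the same right part of block $j$, and that $v_x$ is known. Let $S$ be the set of nodes $u$ such that $v_xu$ is a $j$-light edge, $u$ lies in a right part according to (a), and $u$ has not been placed at a position up to $x$.

The set $S$ can be computed, and it contains $v_{x+1}$. Every node of $S$ lies on $P$ after position $x$. None lies after block $j$, because $x$ is right-closed. Hence $|S|<2H$, and the index in (d) identifies $v_{x+1}$ within $S$. The left parts are recovered symmetrically, in decreasing order of position.

Thus $\Lambda$ and (a)–(d) determine $P$ in polynomial time. The total number of descriptions is $2^{O(n)}(2H)^n=O(k\lg k)^n$. To solve $k$-RSP we decode every description, discard those that do not yield a feasible $s$-$t$ path, and keep the best remaining path. □

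We remark that the candidates are generated using only comparisons between two edge weights in the same criterion. In particular, the bound on the number of efficient paths also holds for positive real weights.

## 4 Lower Bounds

We use one standard construction. Given $N$ items, form a *chain* of $N$ links, each offering a direct edge and a two-edge detour. The chain is acyclic and has $2N+1$ nodes, and its $s$-$t$ paths correspond to the sets of items. It expresses Knapsack and Subset Sum as RSP. If the two routes of link $x$ have weights $(2^x,0)$ and $(0,2^x)$, then all $2^N$ paths are efficient, as in [7]. So for fixed $k$ the count in Theorem 5 is tight up to the constant in the exponent. We now show that the base must grow with $k$.

### 4.1 The Number of Efficient Paths

**Theorem 6** *For all integers $b,r\ge1$ there is a graph with $n=rb+1$ nodes, no parallel edges and $k=2b$ criteria that has at least $((b-1)!)^r=\Omega(k)^{n-1}$ efficient $s$-$t$ paths with distinct weight vectors.*

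**Proof:** A gadget has nodes $a_0,\dots,a_b$, with an edge $a_pa_q$ for all $p\ne q$ such that $p<b$ and $q>0$. Each $p<b$ owns two criteria. The edge $a_pa_q$ has weights $q$ and $b+1-q$ in these two, and zero in the others. We join $r$ gadgets in series, identifying $a_b$ of each with $a_0$ of the next. The weights of gadget $j$ are multiplied by $(b+1)^{r-j}$. A path leaves each node at most once, so every gadget contributes one digit in base $b+1$ to every criterion.

Let $P$ and $Q$ be distinct $s$-$t$ paths, and suppose that they first diverge at the node $a_p$ of gadget $j$, where $p<b$. They agree in the first $j-1$ digits of every criterion. In digit $j$, the path $P$ is larger in one criterion owned by $p$, and $Q$ is larger in the other. Hence their weight vectors are incomparable, and all $s$-$t$ paths are efficient. Each gadget can be crossed in at least $(b-1)!$ ways. □

For odd $k$ we repeat one criterion.

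### 4.2 The Running Time

ETH states that for some $c>0$, 3-SAT on $N$ variables has no $O^*(2^{cN})$ algorithm. By the sparsification lemma [10] and the textbook reduction from 3-SAT, it implies that for some $0<\sigma\le1$, Subset Sum on $N$ items has no $O^*(2^{\sigma N})$ algorithm. Our reduction packs many binary choices into a permutation, as is usual for slightly superexponential lower bounds [13].

**Theorem 7** *Assume ETH. There is a constant $\gamma>0$ such that, for every $k\ge2$, $k$-RSP on graphs without parallel edges has no $O^*(k^{\gamma n})$ algorithm.*

**Proof:** Let $p_0=\lceil4/\sigma\rceil$ and $k_0=4^{p_0}+2$. For $k<k_0$, the chain proves the claim whenever $\gamma\le\sigma/(2\lg k_0)$.

Now fix $k\ge k_0$. Let $b=2^p$ be the largest power of two with $b^2+2\le k$. Then $p\ge p_0$ and $k\le b^4$. We use $b^2+2$ criteria and set any others to zero. An algorithm for $k$-RSP decides whether some path obeys given bounds on all $k$ criteria, so we consider this decision problem.

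A gadget has nodes $u_0,\dots,u_b$ and $z_1,\dots,z_b$, and edges $u_{i-1}z_a$ and $z_au_i$ for all $1\le i,a\le b$. There is one criterion for each pair $(i,a)$. It gives weight 1 to the edge $u_{i-1}z_a$ and to every edge $z_au_l$ with $l\ne i$, and weight 0 to all other edges.

Call a path from $u_0$ to $u_b$ *regular* if every visit to a node $z_a$ has the form $u_{i-1}z_au_i$. A regular path visits $u_0,\dots,u_b$ in order and uses each $z_a$ once. Its weight is exactly 1 in every criterion $(i,a)$. Any other path from $u_0$ to $u_b$ contains some $u_{i-1}z_au_l$ with $l\ne i$, and so has weight 2 in criterion $(i,a)$.

We join $r$ gadgets in series, multiply the weights of gadget $j$ by $3^{r-j}$, and bound each of the $b^2$ criteria by $\sum_{j=1}^r3^{r-j}$. A path that is regular in all gadgets meets these bounds. If gadget $j$ is the first in which a path is not regular, then some criterion has an excess of $3^{r-j}$ after that gadget. This is more than the total allowance of all later gadgets. Hence the bounds hold exactly for the paths that are regular in every gadget.

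Take a Subset Sum instance with $N$ nonnegative items, total $Z$ and target $S\le Z$. After adding fewer than $bp$ zero items we may assume that $N=rbp$. We split the items into $rb$ groups of $p$ items and give $b$ groups to each gadget. The subsets of each group are numbered $1,\dots,b$.

A solution selects one number for each group. For each gadget we guess the multiset of its $b$ numbers, and label $z_1,\dots,z_b$ with the members of this multiset. There are at most $4^{rb}=2^{2N/p}\le2^{\sigma N/2}$ guesses in all.

In the two remaining criteria, the edge $u_{i-1}z_a$ gets the weights $y$ and $Z-y$. Here $y$ is the sum of the subset of the gadget's $i$-th group whose number is the label of $z_a$. All other edges get zero. The bounds are $S$ and $rbZ-S$.

A path that is regular in all gadgets selects one subset from each group. It meets both bounds if and only if the selected items add up to $S$. Conversely, every solution of the Subset Sum instance arises from such a path under the correct guess.

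The graph has $n=2rb+1=2N/p+1$ nodes. For $\gamma\le\sigma/16$ we get $k^{\gamma n}\le k\,2^{8\gamma N}\le k\,2^{\sigma N/2}$. An $O^*(k^{\gamma n})$ algorithm, run once per guess, would solve Subset Sum in $O^*(2^{\sigma N})$ time. So $\gamma=\min\{\sigma/16,\ \sigma/(2\lg k_0)\}$ works for all $k$. □

### 4.3 Equivalence with Knapsack

For two criteria, Theorem 4 reduces general graphs to the chain itself. Call a problem *subexponential* in a parameter $N$ if it has an $O^*(2^{\gamma N})$ algorithm for every $\gamma>0$.

**Theorem 8** *RSP on directed graphs without parallel edges is subexponential in the number of nodes if and only if Knapsack is subexponential in the number of items.*

**Proof:** The chain gives the forward implication. For the converse, by binary search it suffices to decide whether some $s$-$t$ path has cost at most $B$ and delay at most $D$. If one does, then an efficient one does.

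Fix $0<\varepsilon\le1$ and run COVER$(\varepsilon)$. Choose a constant $M\ge2$ that bounds the loads and satisfies $(\lg M^2)/M\le\varepsilon$. In each layout we delete all nodes other than $s$ from the first position, and all nodes other than $t$ from the last. We then branch on the node at every position with $|\Lambda_x|>M^2$. Since $(\lg z)/z$ decreases for $z\ge4$, the binary logarithm of the number of branches is at most

$$\frac{\lg M^2}{M^2}\sum_x|\Lambda_x|\le\varepsilon n.$$

We obtain at most $n2^{2\varepsilon n}$ layouts, each of whose acyclic graphs has at most $M^4n$ edges.

Fix one of them, number the nodes of $G$ from 1 to $n$, and make each edge of the acyclic graph an item. A set of items forms an $s$-$t$ walk through all positions exactly when two families of equations hold.

- Between any two consecutive positions, exactly one item is chosen.
- At each inner position, the number of the head of the entering item, plus $n$ minus the number of the tail of the leaving item, equals $n$.

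These equations are linear with nonnegative integer coefficients. We write them as the digits of a single equation $\sum a_I=A$ over the chosen items $I$, in a base too large for carries. Every $a_I$ is positive and has polynomially many bits.

Let $Z$ exceed the sum of $B$, $D$ and the costs and delays of all items. An item $I$ with cost $c_I$ and delay $d_I$ gets size $Za_I+d_I$ and profit $Za_I-c_I$. We ask for total size at most $ZA+D$ and total profit at least $ZA-B$. The first condition forces $\sum a_I\le A$, and the second forces $\sum a_I\ge A$. So both hold exactly when the items form an $s$-$t$ walk of delay at most $D$ and cost at most $B$. Such a walk contains a feasible path.

Solving each Knapsack instance with $\gamma=\varepsilon/M^4$ takes $O^*(2^{3\varepsilon n})$ time in total. Since $\varepsilon$ was arbitrary, RSP is subexponential. □
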